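\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\def\ff{\mathbb{F}}
\def\ZZ{\mathbb{Z}}
\DeclareMathOperator{\erf}{erf}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Tight Bounds for the Fourier Discrepancy\\ and Their Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the tight bounds for the Fourier Discrepancy of order $s\ge1$ at a given Total Variation distance, on a grid with $N^d$ points. We compute the lower tight bound for every $N$ and $d$. We prove the conjecture of Auricchio, Codegoni, Gualandi and Zambon that, for $d=1$, the upper tight bound is attained at two antipodal Dirac masses. Finally, we find how far this statement extends: it holds on every even grid if $d\le 2s+2$, and it fails on every large even grid if $d>2s+2$. For the original order $s=1$, the critical dimension is four.
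\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istances} built on the Fourier Transform originate in kinetic theory \cite{GTW}, and they offer an inexpensive alternative to the Wasserstein distance in imaging \cite{ACGTV}. To interpret such a distance, one wants to know which values it can take when a more familiar one is prescribed. For the Total Variation, this is the problem of tight bounds, which is classical for $f$-divergences \cite{Gil}.

In \cite{ACGZ}, Auricchio, Codegoni, Gualandi and Zambon pose this problem for their Fourier Discrepancy, on a one-dimensional grid with an even number $N$ of points. When the Total Variation equals $\theta$, they give the lower tight bound $2\theta/N$. They show that the upper tight bound is attained at some pair of Dirac masses, and they conjecture that the pair is antipodal. They also remark, without proof, that their results extend to several dimensions. We know of no later work that settles the conjecture or finds the bounds on other grids.

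In this paper, we consider any dimension $d$ and any order $s\ge1$; the case of \cite{ACGZ} is $d=s=1$. We obtain three results.
\begin{itemize}
\item The lower tight bound has a closed form for all $N$, $d$ and $s$ (Theorem \ref{th:low}). The difficult case is that of odd $N$, where no alternating measure exists.
\item The conjecture of \cite{ACGZ} is true, for every order and both parities of $N$ (Theorem \ref{th:one}). This is a short consequence of the Fej\'er--Jackson inequality.
\item Antipodal masses are extremal on all even grids if and only if $d\le2s+2$, and they are then the only extremisers (Theorem \ref{th:main}). This is our main result. In particular, it gives the exact upper tight bound for images and volumes of any even side length.
\end{itemize}

The upper tight bound amounts to locating the minimum of a Green kernel. We use the standard representation of such kernels through the heat kernel; see \cite{DKS}, and \cite{DHKS} for related kernels on discrete tori. On the continuous torus, this representation shows at once that the minimum is antipodal in every dimension. On a grid, the heat kernel is truncated in frequency and takes negative values. These negative values produce the critical dimension.

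In Section \ref{sec:def}, we fix the notation and recall two classical inequalities. Then, in Section \ref{sec:heat}, we study the truncated heat kernel. Finally, in Section \ref{sec:tight}, we derive the tight bounds and indicate the cases that remain open. Two elementary lemmas are proved in the appendices.

\section{The Fourier Discrepancy on a Grid}\label{sec:def}
\subsection{Definitions}
Let $N\ge2$ and $d\ge1$. For a real measure $\Delta$ on $\ZZ_N^d$, we set
\[
TV(\Delta):=\frac12\sum_j|\Delta_j|,\qquad \hat\Delta_k:=\sum_j\Delta_je^{-2\pi i\,j\cdot k/N}.
\]
Frequencies $k$ are represented in $(-N/2,N/2]^d$, and $|k|$ is the Euclidean norm.

\begin{definition}\label{def:F}
Let $s\ge1$ and $\kappa\in(0,1]$. The Fourier Discrepancy of order $s$ between probability measures is $\ff(\mu,\nu):=\ff(\mu-\nu)$, where
\[
\ff^2(\Delta):=\frac12\sum_{k\ne0}\kappa_k\frac{|\hat\Delta_k|^2}{|k|^{2s}}.
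\]
Here $\kappa_k:=\kappa$ if $N$ is even and $k$ is the highest frequency $(N/2,\dots,N/2)$, and $\kappa_k:=1$ otherwise.
\end{definition}

\begin{remark}
For $d=s=1$, $N$ even and $\kappa=\frac12$, this is exactly the function of \cite{ACGZ}, where no formula is given for $d\ge2$. For $\kappa=1$, it is the usual discrete Sobolev norm of order $-s$, up to a constant. All our results cover both normalisations.
\end{remark}

\subsection{Two classical inequalities}
\begin{itemize}
\item The Fej\'er--Jackson inequality \cite{Jac} (see also \cite{AK}) states that
\begin{equation}\label{eq:FJ}
\sum_{k=1}^m\frac{\sin kx}{k}>0,\qquad m\ge1,\quad 0<x<\pi.
\end{equation}
\item Let $f=\sum_{m\ge1}a_mz^m$ and $g=\sum_{m\ge1}b_mz^m$ be analytic in the unit disc. Assume that $g$ is injective and that its range contains the range of $f$. Rogosinski's theorem \cite{Rog}, \cite[Ch.~6]{Dur} states that
\begin{equation}\label{eq:Rog}
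\sum_{m=1}^r|a_m|^2\le\sum_{m=1}^r|b_m|^2,\qquad r\ge1.
\end{equation}
\end{itemize}

\section{The Truncated Heat Kernel}\label{sec:heat}
In this section, $N=2n$ with $n\ge2$. We write
\[
q:=e^{-t},\qquad t_0:=\log2,\qquad \sigma(y):=\sin^2(y/2),\qquad Y:=\{\pi j/n:\ j=0,\dots,n\},
\]
and we call $\pi j/n\in Y$ \emph{even} if $j$ is even. We often use that
\begin{equation}\label{eq:sines}
n^2\sin^2\frac{\pi}{2n}\ge\frac94,\qquad n^2\sin^2\frac\pi n\ge\frac{27}4\qquad(n\ge3).
\end{equation}
The heat kernel of the circle and its truncation are
\[
H_t(y):=\sum_{k\in\ZZ}q^{k^2}\cos ky,\qquad K_t(y):=\sum_{k=-n+1}^{n}q^{k^2}\cos ky.
\]
Omitting the variable $t$, we set
\[
M:=K_t(0),\qquad v:=K_t(\pi),\qquad\psi(y):=K_t(y)/M,\qquad\psi_*:=v/M.
\]
Poisson summation and Jacobi's product formula \cite[Ch.~21]{WW} give
\begin{gather}
H_t(y)=\sqrt{\pi/t}\;\gamma_t(y),\qquad\gamma_t(y):=\sum_{m\in\ZZ}e^{-(y+2\pi m)^2/(4t)},\nonumber\\
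\frac{H_t(y)}{H_t(0)}=\prod_{m\ge1}\big(1-\alpha_m(t)\sigma(y)\big),\qquad\alpha_m(t):=\cosh^{-2}\big((m-\tfrac12)t\big).\label{eq:jacobi}
\end{gather}
Hence $\gamma_t(y)$ increases with $t$ and decreases with $y\in[0,\pi]$. Since each $\alpha_m$ decreases with $t$, the ratio $\gamma_{t'}(y)/\gamma_t(y)$ increases with $y\in[0,\pi]$ whenever $t'>t$.

\subsection{The truncation error}
For $y=\pi j/n$, we have $\cos((n+m)y)=(-1)^j\cos my$. Therefore
\begin{equation}\label{eq:R}
K_t(y)=H_t(y)-(-1)^jR_t(y),\qquad R_t(y):=\sum_{m\in\ZZ}q^{(n+|m|)^2}\cos my,\qquad |R_t(y)|\le q^{n^2}H_t(0).
\end{equation}
Let $\rho_t:=\sqrt{t/\pi}\,R_t$, and let $E(t):=\erf(n\sqrt t)$, which is a distribution function on $(0,\infty)$. We recall the identities
\begin{equation}\label{eq:ids}
\int_0^\infty e^{-b^2/(4t)}\,dE(t)=e^{-n|b|},\qquad\sum_{m\in\ZZ}\frac4{(y+2\pi m)^2}=\frac1{\sigma(y)}.
\end{equation}
The first one is the classical subordination formula for the Poisson kernel. It shows that the truncation error is a positive mixture of heat kernels at later times.

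\begin{lemma}\label{lem:err}
We have
\begin{equation}\label{eq:mix}
\rho_t(y)=\int_t^\infty\gamma_{t\tau/(\tau-t)}(y)\,dE(\tau).
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] $R_t(y)/H_t(y)$ is positive and increases with $y\in[0,\pi]$;
\item[(b)] for $y\in(0,\pi]$ and any nondecreasing $\Phi\ge0$,
\[
\int_0^\infty\rho_t(y)\Phi(t)\frac{dt}{t^2}\le\frac1{\sigma(y)}\int_0^\infty\Phi\,dE,\qquad\text{and}\qquad\rho_t(y)\le\frac{0.232}{n^2\sigma(y)};
\]
\item[(c)] $\sqrt{t/\pi}\,M\le(1+10^{-5})E(t)$ for $t\le t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=t+r$, so that $t\tau/(\tau-t)=t+t^2/r$. Since $E'(\tau)=ne^{-n^2\tau}/\sqrt{\pi\tau}$, the $m$-th Fourier coefficient of the right-hand side of \eqref{eq:mix} is
\[
\sqrt{t/\pi}\;q^{n^2+m^2}\int_0^\infty e^{-t^2m^2/r}\,dE(r)=\sqrt{t/\pi}\;q^{(n+|m|)^2}.
\]
This proves \eqref{eq:mix}. Claim (a) follows because $t\tau/(\tau-t)>t$.

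With $z=1/t-1/\tau$, the integrand in \eqref{eq:mix} is $\gamma_{1/z}(y)$, and $\int_0^\infty\gamma_{1/z}(y)\,dz=1/\sigma(y)$ by \eqref{eq:ids}. To get the first inequality in (b), we bound $\Phi(t)$ by $\Phi(\tau)$ and integrate in $t$ first. To get the second, we integrate in $\tau$ and use $\tau^2E'(\tau)\le n^{-2}\max_{a>0}a^3e^{-a^2}/\sqrt\pi<0.232\,n^{-2}$.

Finally, \eqref{eq:mix} gives $\rho_t(0)\ge1-E(t)$, so that $\sqrt{t/\pi}\,M\le E(t)+\gamma_t(0)-1$. For $t\le t_0$, we have $E(t)\ge\sqrt t/2$ and $\gamma_t(0)-1\le2.01e^{-\pi^2/t}\le10^{-5}\sqrt t/2$.
\end{proof}

\subsection{Small and large times}
\begin{lemma}\label{lem:small}
Let $y\in Y$. Set $c_2:=1$ and $c_n:=\frac12$ for $n\ge3$.
\begin{enumerate}
\item[(a)] On $(0,\infty)$, the function $\sqrt t\,M$ is nondecreasing and $\psi(y)\ge1-\sigma(y)/t$.
\item[(b)] For $t\le t_0$, we have $|\psi(y)|\le(1+c_n\sigma(y)/t)^{-1}$.
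\item[(c)] For $t\le t_0$, we have $|v|\le0.29$, and $|v|\le\frac15$ if $n=2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:large}
Let $y\in Y$, $t\ge t_0$ and $u:=(1-2q)/(1+2q)$. Then
\begin{enumerate}
\item[(a)] $M\ge1+2q$, \ $M-v\ge4q$, \ $v\ge1-2q+q^4$ \ and \ $\psi_*\ge u$;
\item[(b)] $\psi(y)\ge\psi_*^{\sigma(y)}$ \ and \ $K_t(y)-v\ge2q(1.92-8q^3)(1-\sigma(y))$.
\end{enumerate}
\end{lemma}

These lemmas are proved in Appendices \ref{app:small} and \ref{app:large}.

\section{Tight Bounds}\label{sec:tight}
For $\theta\in(0,1]$, let $C_L(\theta)$ and $C_U(\theta)$ be the minimum and the maximum of $\ff(\mu,\nu)$ over the probability measures with $TV(\mu-\nu)=\theta$. As observed in \cite{ACGZ}, we may optimise instead over the null sum measures $\Delta$ with $TV(\Delta)=\theta$. Indeed, any such $\Delta$ is the difference of the probability measures $\Delta^\pm+(1-\theta)\delta_0$.

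\subsection{Lower tight bound}
For a choice of signs $\epsilon:\ZZ_N^d\to\{-1,1\}$, we define
\[
Q(\epsilon):=N^{-2d}\sum_k\kappa_k^{-1}|k|^{2s}|\hat\epsilon_k|^2.
\]
By Parseval's identity and the Cauchy--Schwarz inequality, $\sum_j\epsilon_j\Delta_j\le\sqrt{2Q(\epsilon)}\,\ff(\Delta)$ for every null sum $\Delta$. Equality holds for the real null sum measure given by
\begin{equation}\label{eq:dual}
\hat\Delta_k=\kappa_k^{-1}|k|^{2s}\hat\epsilon_k.
\end{equation}
Since $2TV(\Delta)=\max_\epsilon\sum_j\epsilon_j\Delta_j$, we infer that
\begin{equation}\label{eq:CL}
C_L(\theta)=\theta\sqrt{2/\max_\epsilon Q(\epsilon)}.
\end{equation}

\begin{lemma}\label{lem:odd}
Let $d=1$ and let $N$ be odd. For any choice of signs,
\[
\sum_{k=1}^{(N-1)/2}k^{2s}|\hat\epsilon_k|^2\le A_{N,s}:=\sum_{k=1}^{(N-1)/2}\frac{k^{2s}}{\cos^2(\pi k/N)}.
\]
Equality holds for $\epsilon^\star_j:=(-1)^j$, $j=0,\dots,N-1$.
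\end{lemma}

\begin{proof}
Let $\chi(x):=(-1)^j\epsilon_{j\bmod N}$ for $|x-\pi j/N|<\pi/(2N)$, $j\in\ZZ$. Since $N$ is odd, $\chi(x+\pi)=-\chi(x)$, so the Fourier coefficients $\chi_m$ vanish for even $m$. For odd $m$ with $1\le m\le N-2$, integrating over each cell gives
\[
|\chi_m|=\frac2{\pi m}\cos\Big(\frac{\pi k}N\Big)|\hat\epsilon_k|,\qquad k=\frac{N-m}2.
\]
The real part of $f(z):=2\sum_{m\ge1}\chi_mz^m$ is the Poisson integral of $\chi$. Hence $f$ takes values in the strip $|\mathrm{Re}\,w|<1$, which is the range of the injective function $\frac4\pi\arctan z$. By \eqref{eq:Rog},
\[
\sum_{m\le r,\ m\text{ odd}}\frac{\cos^2(\pi k/N)|\hat\epsilon_k|^2-1}{m^2}\le0,\qquad r\le N-2.
\]
The claim follows by summation by parts against the positive weights $m^2k^{2s}/\cos^2(\pi k/N)$, provided that they decrease with $m$. With $a=\pi m/(2N)\in(0,\pi/2)$, they are proportional to $(\pi/2-a)^{2s}a^2/\sin^2a$. Half the logarithmic derivative of this function is
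\[
\Big(\frac1a-\cot a\Big)-\frac s{\pi/2-a}\le\frac2\pi-\frac2\pi=0,
\]
because $1/a-\cot a$ is increasing. Finally, $|\hat\epsilon^\star_k|=1/\cos(\pi k/N)$.
\end{proof}

\begin{theorem}\label{th:low}
For every $d\ge1$ and $s\ge1$, we have
\[
C_L(\theta)=\begin{cases}
\theta\,\sqrt{2\kappa}\,\Big(\dfrac2{N\sqrt d}\Big)^{s}&\text{if $N$ is even},\\[3mm]
\dfrac{\theta N}{\sqrt{d^sA_{N,s}}}&\text{if $N$ is odd}.
\end{cases}
\]
The bound is attained at a multiple of the measure \eqref{eq:dual}, with $\epsilon_j=(-1)^{(j_1+\dots+j_d)\bmod N}$.
\end{theorem}

\begin{proof}
We have $N^{-2d}\sum_k|\hat\epsilon_k|^2=1$. For even $N$, this gives $Q\le\kappa^{-1}(dN^2/4)^s$, with equality for the stated signs.

For odd $N$, we use $|k|^{2s}\le d^{s-1}\sum_l|k_l|^{2s}$. By Parseval's identity in the other variables, $N^{-2d}\sum_k|k_l|^{2s}|\hat\epsilon_k|^2$ is the average of the one-dimensional functional $Q$ over the lines parallel to the $l$-th axis. Lemma \ref{lem:odd} then gives $Q\le2d^sA_{N,s}/N^2$. The stated signs restrict to a translate of $\epsilon^\star$ on each line, and their transform is supported on $k_1=\dots=k_d$. Hence they achieve equality, and we conclude by \eqref{eq:CL}.
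\end{proof}

\begin{remark}
For $d=s=1$, $\kappa=\frac12$ and even $N$, we recover the value $2\theta/N$ of \cite{ACGZ}. The argument given there places the minimum of $\sum_kz_k^2/k^2$ over a simplex at a vertex, whereas it lies at $z_k\propto k^2$. Theorem \ref{th:low} confirms the value without this step.
\end{remark}

\subsection{Upper tight bound}
The null sum measures with $TV\le\theta$ form the convex hull of the measures $\theta(\delta_i-\delta_j)$; this reduction is due to \cite{ACGZ}. Indeed, if $TV(\Delta)=\theta$, then $\Delta=\theta^{-1}\sum_{i,j}\Delta_i^+\Delta_j^-(\delta_i-\delta_j)$. Since $\ff^2$ is strictly convex on null sum measures, every maximiser is of the form $\theta(\delta_i-\delta_j)$. Moreover,
\begin{equation}\label{eq:G}
\ff^2(\delta_i-\delta_j)=G(0)-G\Big(\frac{2\pi(i-j)}N\Big),\qquad G(x):=\sum_{k\ne0}\kappa_k\frac{\cos(k\cdot x)}{|k|^{2s}}.
\end{equation}
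It remains to minimise $G$ over the grid.

\begin{theorem}\label{th:one}
Let $d=1$. For all $N\ge2$, $s\ge1$ and $\kappa\in(0,1]$, the function $G$ is strictly decreasing on $[0,\pi]$. Hence $C_U(\theta)=\theta\,\ff(\delta_0-\delta_{\lfloor N/2\rfloor})$.
\end{theorem}

\begin{proof}
We have $-G'(x)=\sum_{1\le k\le N/2}a_k\sin(kx)/k$, where $a_k=2k^{2-2s}$ for $k<N/2$ and $a_k=\kappa k^{2-2s}$ for $k=N/2$. These coefficients are positive and nonincreasing. Summation by parts and \eqref{eq:FJ} give $G'<0$ on $(0,\pi)$.
\end{proof}

For $s=1$ and $\kappa=\frac12$, the function in \cite[Conjecture 1]{ACGZ} is $z\mapsto\frac12G(2\pi z/N)$ on $[0,N]$. Since $G(2\pi-x)=G(x)$, the conjecture follows.

From now on, $d\ge2$, $N=2n$ and $\kappa\in[\frac12,1]$. Until the proof of Theorem \ref{th:main}, we also assume $n\ge2$. Let $x^\star:=(\pi,\dots,\pi)$. On the grid, $G$ is even in each coordinate, and $G(0)>G(x^\star)$. We thus fix $x\in Y^d\setminus\{0,x^\star\}$ and set
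\[
\sigma_l:=\sigma(x_l),\qquad S:=\sum_l\sigma_l,\qquad p:=d-S,\qquad D(t):=\prod_lK_t(x_l)-v^d.
\]
From $\Gamma(s)|k|^{-2s}=\int_0^\infty t^{s-1}q^{|k|^2}dt$, and writing $x_l=\pi j_l/n$, we get
\begin{equation}\label{eq:I}
I(x):=\Gamma(s)\big(G(x)-G(x^\star)\big)=\int_0^\infty t^{s-1}\Big[D(t)-(1-\kappa)\big((-1)^{j_1+\dots+j_d}-(-1)^{dn}\big)q^{dn^2}\Big]dt.
\end{equation}
For $t\ge t_0$, Lemma \ref{lem:large} yields
\begin{equation}\label{eq:Dlin}
D(t)\ge v^{d-1}\sum_l\big(K_t(x_l)-v\big)\ge2pq(1.92-8q^3)v^{d-1}>0.
\end{equation}
If $n$ is even, the bracket in \eqref{eq:I} is at least $D$. If $n$ is odd, it is at least $D-q^{dn^2}$. For $n\ge3$, \eqref{eq:sines} gives
\begin{equation}\label{eq:p}
p\ge\frac9{4n^2},
\end{equation}
so that, for $t\ge t_0$, we have $D\ge4n^{-2}q^{4d-3}$ and $q^{dn^2}/D\le\frac{n^2}4\,2^{-(n^2-4)d-3}<10^{-3}$. Therefore
\begin{equation}\label{eq:split}
I(x)\ge0.999\int_{t_0}^\infty t^{s-1}D\,dt+\int_0^{t_0}t^{s-1}D\,dt-\frac{t_0^{s-1}}{dn^2}\mathbf 1_{\{n\text{ odd}\}}.
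\end{equation}

We first bound the negative part $\Pi^-$ of the product $\Pi:=\prod_l\psi(x_l)$. The key point is that only one coordinate contributes a truncation error, so the bound does not depend on $d$ or $n$.

\begin{lemma}\label{lem:neg}
We have
\[
L:=\int_0^{t_0}\Pi^-M^4\,dt\le\frac{2.47}{\max\{S,\ 2.7S-1.7\}}.
\]
Moreover, $L=0$ unless $x$ has a nonzero even coordinate.
\end{lemma}

\begin{proof}
By \eqref{eq:R} and the positivity of $R_t$, the kernel $K_t$ can be negative only at nonzero even points. Assume that $x$ has such coordinates, and let $x_1$ be the largest of them. If $\Pi<0$, then $R_t>H_t$ at some even coordinate. By Lemma \ref{lem:err}(a), the same holds at $x_1$, so that $|K_t(x_1)|\le R_t(x_1)$. We bound the other factors by Lemma \ref{lem:small}(b) and find
\[
\Pi^-M^4\le R_t(x_1)M^3\beta(t),\qquad\beta(t):=\frac t{t+c_n(S-\sigma_1)}.
\]
The function $\beta$ is nondecreasing and concave. Lemma \ref{lem:err}(c), Lemma \ref{lem:err}(b) and Jensen's inequality give
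\[
L\le\pi^2(1+10^{-5})^3\int_0^\infty\rho_t(x_1)E^3\beta\,\frac{dt}{t^2}\le\frac{2.47}{\sigma_1}\int_0^\infty\beta\,d(E^4)\le\frac{2.47}{\sigma_1}\,\beta\Big(\int_0^\infty t\,d(E^4)\Big).
\]
Setting $a=n\sqrt t$ and integrating by parts twice, we obtain
\[
n^2\!\int_0^\infty\! t\,d(E^4)=\frac12+\frac{24}\pi\int_0^\infty\! ae^{-2a^2}\erf^2\!a\,da=\frac12+\frac{24}{\pi^{3/2}}\int_0^\infty\! e^{-3a^2}\erf a\,da=\frac12+\frac4{\pi\sqrt3}<\frac54.
\]
Since $x_1\ge2\pi/n$, we have $c_nn^2\sigma_1\ge27/8$; for $n\ge3$, this is \eqref{eq:sines}. Hence $L\le2.47/(\sigma_1+2.7(S-\sigma_1))$, and we conclude because $\sigma_1\le\min\{S,1\}$.
\end{proof}

We now treat separately the points far from $x^\star$ and those close to it.

\begin{proposition}\label{prop:far}
If $d\le2s+2$ and $p\ge1$, then $I(x)>0$.
\end{proposition}

\begin{proof}
The weight $W(t):=t^{s-1}M^{d-4}$ is nondecreasing. For $d\le4$, this holds because $M$ decreases. For $d\ge5$, we write $W=t^{s+1-d/2}(\sqrt t\,M)^{d-4}$ and use Lemma \ref{lem:small}(a). Set $W_0:=2^{d-4}t_0^{s-1}$ if $d\le4$, and $W_0:=W(t_0)$ if $d\ge5$. Since $M\ge2$ at $t_0$, in both cases
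\[
W_0\ge W(t_0)\qquad\text{and}\qquad W_0\ge2^{d-4}t_0^{s-1}.
\]

\emph{Large times.} Let $t\ge t_0$. By Lemma \ref{lem:large}(b), $D\ge M^d(\psi_*^S-\psi_*^d)$. For $m,r\ge1$, Lemma \ref{lem:large}(a) gives
\begin{equation}\label{eq:model}
M^m(\psi_*^S-\psi_*^{S+r})=M^{m-1}(M-v)\,\psi_*^S\,\frac{1-\psi_*^r}{1-\psi_*}\ge(1+2q)^m(u^S-u^{S+r}).
\end{equation}
On $[0,1]$, the function $(1+z)^r-(1-z)^r$ is convex if $r\ge2$ and concave if $1\le r\le2$. It is thus at least $\lambda(r)z$, where $\lambda(r):=\min\{2r,2^r\}\ge1.884\,r$. Hence, when $m=S+r$, the integral of \eqref{eq:model} over $t\ge t_0$ is at least
\[
\int_0^{1/2}2\lambda(r)(1-2q)^S\,dq=\frac{\lambda(r)}{S+1}.
\]
When $m=4$, $r=1$ and $S>3$, the inequality $u\ge(1-2q)^2$ shows that this integral is at least $\int_0^{1/2}4(1-2q)^{2S-3}dq=1/(S-1)$. We take $m=d$ if $d\le4$, and $m=4$ otherwise, and obtain
\[
\int_{t_0}^\infty t^{s-1}D\,dt\ge W_0\,g,\qquad g:=\begin{cases}
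2^{4-d}\lambda(d-S)/(S+1)&\text{if }d\le4,\\
\lambda(4-S)/(S+1)&\text{if }d\ge5,\ S\le3,\\
1/(S-1)&\text{if }d\ge5,\ S>3.
\end{cases}
\]

\emph{Small times.} By Lemma \ref{lem:small}(a), $\Pi\ge1-S/t\ge0$ for $t\ge S$. Let $\tau:=\min\{S,t_0\}$ and $g_0:=\int_\tau^{t_0}\Pi M^4dt\ge0$. Then
\[
\int_0^{t_0}t^{s-1}\prod_lK_t(x_l)\,dt=\int_0^{t_0}W\,\Pi\,M^4dt\ge W(\tau)(g_0-L)\ge-W_0(L-g_0)^+.
\]
By Lemma \ref{lem:small}(c), the term $v^d$ on $(0,t_0)$ and the last term of \eqref{eq:split} together subtract at most
\[
t_0^{s-1}\Big(0.7\cdot0.29^d+\frac1{9d}\Big)\le\frac{t_0^{s-1}}{4d}\le W_0\frac{2^{2-d}}d.
\]
It therefore suffices to prove that
\begin{equation}\label{eq:goal}
Z:=0.999\,g-(L-g_0)^+>\frac{2^{2-d}}d.
\end{equation}

\emph{The case $S\le1$.} Let $g_1:=2(4-S)/(S+1)\ge3$. Then $g=g_1$ for $d\ge4$, and $g\ge g_1+1$ for $d=2,3$. If $L\le g_0$, then \eqref{eq:goal} is clear. Otherwise, $x$ has a nonzero even coordinate, and we claim that $S(g_0+g_1)\ge2.6$. The function $Sg_1$ increases on $[0,1]$ and equals $8/3$ at $S=2/3$, so we may assume $S\le2/3$. This forces $n\ge3$ and $n^2S\ge27/4$. By \eqref{eq:R}, $M^4\ge(1-e^{-27/4})^4\pi^2/t^2\ge9.8/t^2$ for $t\ge S$, and thus
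\[
g_0\ge9.8\int_S^{t_0}\Big(1-\frac St\Big)\frac{dt}{t^2}\ge\frac{4.9}S(1-1.45S)^2.
\]
The tangent to $g_1$ at $S=\frac12$ gives $g_1\ge6.88-4.45S$. Hence $S(g_0+g_1)\ge4.9-7.33S+5.85S^2\ge2.6$, as claimed. Since $Sg_1\le3$ and $SL\le2.47$, we get $Z\ge0.12$ for $d\ge4$ and $Z\ge1$ for $d=2,3$.

\emph{The case $1<S\le3$.} Since $p\ge1$, we have $d\ge3$, and $d\ge4$ if $S>2$. In all these cases, $0.999\,g\ge1.88(4-S)/(S+1)$. By Lemma \ref{lem:neg},
\[
(S+1)Z\ge1.88(4-S)-\frac{2.47(S+1)}{2.7S-1.7}.
\]
The right-hand side is concave, equals $0.7$ at $S=1$, and exceeds $0.33$ at $S=3$. Thus $Z\ge0.17>\frac16$ for $S\le2$, and $Z\ge0.08>\frac1{16}$ for $S\le3$.

\emph{The case $S>3$.} Here $d\ge5$, and
\[
Z\ge\frac{0.999-2.47/2.7}{S-1}\ge\frac{0.08}{d-2}>\frac{2^{2-d}}d.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:near}
If $d\le2s+2$ and $p<1$, then $I(x)>0$.
\end{proposition}

\begin{proof}
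From \eqref{eq:Dlin} and $v\ge1-2q$, we get
\begin{equation}\label{eq:gain}
\int_{t_0}^\infty t^{s-1}D\,dt\ge t_0^{s-1}p\int_0^1(1.92-z^3)(1-z)^{d-1}dz\ge1.82\,t_0^{s-1}\frac pd.
\end{equation}
If $n=2$, then $p=\frac12$ and $x$ is a permutation of $(\pi/2,\pi,\dots,\pi)$, so that $D=2q(1-q^3)v^{d-1}$. By Lemma \ref{lem:small}(c), $\int_0^{t_0}|D|\,dt\le5^{1-d}<0.9/d$, and \eqref{eq:split} gives the claim.

Let $n\ge3$. We order the coordinates increasingly and put $J_l:=n^2\sigma_l$. Since $\sum_l(1-\sigma_l)=p<1$, we have $\sigma_l>1-1/l$ and $0<x_1<\pi$. It follows that
\begin{equation}\label{eq:J}
pJ_1\ge\frac{n^2}4\sin^2x_1\ge\frac{27}{16},\qquad J_l\ge\frac{9n}4\quad(l\ge2).
\end{equation}
For the last inequality, we use $\sigma_l>\frac12$, which for $n=3,4$ implies $\sigma_l\ge\frac34$.

Since $H_t(x_l)\ge H_t(\pi)>0$, we have
\[
\int_0^{t_0}t^{s-1}D\,dt\ge-\mathcal E(x)-\mathcal E(x^\star),\qquad\mathcal E(x):=\int_0^{t_0}t^{s-1}\Big|\prod_lK_t(x_l)-\prod_lH_t(x_l)\Big|dt.
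\]
By Lemma \ref{lem:err}(b), the increasing function $B_l(t):=\gamma_t(x_l)+0.232/J_l$ bounds $\gamma_t(x_l)+\rho_t(x_l)$. Replacing one factor at a time, we find
\begin{equation}\label{eq:tele}
\mathcal E(x)\le\sum_{i=1}^d\pi^2\int_0^{t_0}t^{s-1}\Big(\frac t\pi\Big)^{(4-d)/2}\rho_t(x_i)\prod_{l\ne i}B_l(t)\,\frac{dt}{t^2}.
\end{equation}
Let $\|\cdot\|$ be the norm of $L^3(dE)$. By \eqref{eq:ids}, $\|e^{-b^2/(4t)}\|=e^{-n|b|/\sqrt3}\le12/(enb)^2$, and therefore
\[
\|B_l\|\le\frac{3e^{-2}+0.232}{J_l}\le\frac{0.64}{J_l}.
\]
A direct integration also gives $\|\sqrt{t/\pi}\|=\pi^{-2/3}/n\le0.467/n$.

If $d\le4$, we bound $t^{s-1}$ by $t_0^{s-1}$, and apply Lemma \ref{lem:err}(b) and H\"older's inequality with three factors. By \eqref{eq:J}, each term of \eqref{eq:tele} is then at most
\[
t_0^{s-1}\pi^2n^2\,\frac{0.64^{d-1}}{J_1\cdots J_d}\Big(\frac{0.467}n\Big)^{4-d}\le t_0^{s-1}\frac{\pi^2b_d}{nJ_1},\qquad b_d:=0.285^{d-1}\,0.467^{4-d}.
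\]
If $d\ge5$, we keep the three factors $B_l$, $l\ne i$, with the smallest indices. The other factors $B_l$ and the power $t^{s-1}(t/\pi)^{(4-d)/2}$ are nondecreasing, and we bound them by their values at $t_0$. These factors have $l\ge4$, hence $x_l>2\pi/3$, and
\[
\sqrt{\pi/t_0}\;B_l(t_0)\le H_{t_0}(2\pi/3)+2.13\cdot0.232\cdot\tfrac4{27}\le0.442+0.074<0.52.
\]
We obtain the same final bound for each term, with $b_d:=0.285^3\,0.52^{d-4}$. For every $d\ge2$, we have $d^2b_d\le0.371$.

The estimate applies to $x^\star$ as well, with $J_1$ replaced by $n^2$. By \eqref{eq:p} and \eqref{eq:J},
\[
\mathcal E(x)+\mathcal E(x^\star)\le t_0^{s-1}\,\frac{\pi^2}3\,d\,b_d\Big(\frac{16}{27}+\frac49\Big)p\le1.27\,t_0^{s-1}\frac pd.
\]
Combining this with \eqref{eq:p}, \eqref{eq:split} and \eqref{eq:gain}, we get $I(x)\ge(0.999\cdot1.82-1.27-\frac49)\,t_0^{s-1}p/d>0$.
\end{proof}

We can now state our main result.

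\begin{theorem}\label{th:main}
Let $d\ge1$, $s\ge1$ and $\kappa\in[\frac12,1]$.
\begin{enumerate}
\item[(i)] If $d\le2s+2$, then, for every even $N$,
\begin{equation}\label{eq:CU}
C_U(\theta)=\theta\,\Bigg(2\sum_{k_1+\dots+k_d\text{ odd}}\frac{\kappa_k}{|k|^{2s}}\Bigg)^{1/2}.
\end{equation}
The bound is attained if and only if $\mu-\nu=\theta(\delta_i-\delta_j)$ with $i-j=(N/2,\dots,N/2)$ in $\ZZ_N^d$.
\item[(ii)] If $d>2s+2$, then, for every sufficiently large even $N$, the bound $C_U(\theta)$ is strictly larger than the right-hand side of \eqref{eq:CU}.
\end{enumerate}
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:CU} is $\theta\sqrt{G(0)-G(x^\star)}$. By \eqref{eq:G}, we must decide whether $x^\star$ minimises $G$ on the grid.

(i) The point $x^\star$ is the unique minimiser by Theorem \ref{th:one} if $d=1$, and by Propositions \ref{prop:far} and \ref{prop:near} if $d\ge2$ and $n\ge2$. If $n=1$, formula \eqref{eq:I} still holds, with $K_t(0)=1+q$ and $v=1-q$, and the bracket is at least $2q(1-q)^{d-1}-q^d$. The functions $d\cdot q(1-q)^{d-1}$ and $d\cdot q^d$ are the densities of the maximum and of the minimum of $d$ independent standard exponential variables. Since $t^{s-1}$ is nondecreasing, we get $I(x)>0$.

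(ii) Let $y\ge\pi/2$ be the largest even point of $Y$, and take $x=(y,0,\dots,0)$. Then
\[
D=H_t(y)M^{d-1}-v^d-R_t(y)M^{d-1}.
\]
Below, $c$ and $C$ denote positive constants that depend only on $d$ and $s$. For $t\ge t_0$, we have $|D|\le Cq$. For $t\le t_0$, both $|v|$ and $H_t(y)M^{d-1}\le H_t(\pi/2)H_t(0)^{d-1}$ are at most $C$. Hence
\[
I(x)\le C-\int_0^{t_0}t^{s-1}R_t(y)M^{d-1}dt.
\]
Let $t\in[n^{-2},2n^{-2}]$, so that $M\ge cn$. For $\tau\in(t,t+t^2)$, the integrand in \eqref{eq:mix} is at least $\gamma_1(\pi)$, and $E'(\tau)\ge cn^2$. Thus $\rho_t(y)\ge cn^{-2}$ and $R_t(y)\ge c/n$. Since $R_t>0$ for all $t$, we conclude that $I(x)\le C-cn^{d-2s-2}$, which is negative for large $n$.
\end{proof}

\begin{example}
For $s=1$, the change between $d=4$ and $d=5$ already occurs at $N=4$. For $x=(\pi,0,\dots,0)$, formula \eqref{eq:I} reads
\[
G(x)-G(x^\star)=\int_0^1(1-2q+q^4)\big[(1+2q+q^4)^{d-1}-(1-2q+q^4)^{d-1}\big]\frac{dq}q.
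\]
This equals $1.342\ldots$ for $d=4$ and $-1.117\ldots$ for $d=5$.
\end{example}

We end with the two cases of the upper tight bound that we have not settled. We do not know the maximising pair when $d>2s+2$, and we have not determined it for odd $N$ when $d\ge2$.

\appendices
\section{Proof of Lemma \ref{lem:small}}\label{app:small}
(a) The derivative of $\sqrt t\,M$ has the sign of $\sum_{k=-n+1}^n(1-2tk^2)q^{k^2}$. If $2tn^2\le1$, every term is nonnegative. Otherwise, the terms omitted from the sum over $\ZZ$ are negative, and the sum over $\ZZ$ is nonnegative because $\gamma_t(0)$ increases. This proves the monotonicity, and also that $2t\sum k^2q^{k^2}\le M$. Since $1-\cos ky\le2k^2\sigma(y)$, we get $1-\psi(y)\le\sigma(y)/t$.

(b) We may assume $y\ne0$, and we set $w:=\sigma(y)/t$. View $f_k:=q^{k^2}$, $-n<k\le n$, as a function on $\ZZ_N$. The function $\frac12(f_{k-1}+f_{k+1})-qf_k$ is nonnegative, so the modulus of its transform is largest at the origin. This means that $|\cos y-q|\,|\psi(y)|\le1-q$. Since $1-q\le t$, we obtain
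\begin{equation}\label{eq:decay}
|\psi(y)|\le\frac1{2w-1}\quad\text{for }w>\frac12,\qquad|\psi_*|\le\frac{1-q}{1+q}\le\frac t2.
\end{equation}

Let $n=2$. At $y=\pi$, the claim follows from $t/2\le t/(1+t)$. At $y=\pi/2$, we use $1-q^4\le t(1+q+q^2+q^3)\le4tq$ for $q\in[\frac12,1]$. This gives $1/\psi(\pi/2)-1=(2q+2q^4)/(1-q^4)\ge1/(2t)$.

Let $n\ge3$. If $w\ge4/3$, then $2w-1\ge1+w/2$, and \eqref{eq:decay} suffices. If $w\le4/3$, then \eqref{eq:sines} gives $q^{n^2}\le e^{-9/(4w)}\le w/7$. Comparing the terms of order $y^2$ in \eqref{eq:jacobi}, we find, for $t\le t_0$,
\[
t\sum_m\alpha_m(t)=1-2t\,\partial_t\log\gamma_t(0)\ge1-4\sum_{m\ge1}\frac{\pi^2m^2}te^{-\pi^2m^2/t}\ge0.99.
\]
Thus $H_t(y)/H_t(0)\le e^{-0.99w}$, and \eqref{eq:R} gives $|\psi(y)|\le(e^{-0.99w}+w/7)/(1-w/7)$. It remains to check that
\[
(e^{-0.99w}+w/7)(1+w/2)\le1-w/7,\qquad0\le w\le4/3.
\]
The left-hand side is convex, since its second derivative is at least $\frac17-0.01$. The two sides agree at $w=0$. At $w=4/3$, the left-hand side is below $0.77$ and the right-hand side is above $0.8$.

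(c) If $n=2$, then $v=1-2q+q^4$ lies in $[-0.191,\frac1{16}]$ for $q\in[\frac12,1]$. Let $n\ge3$. For $t\le0.1$, \eqref{eq:decay} and Lemma \ref{lem:err}(c) give $|v|\le\frac12(1+10^{-5})\sqrt{\pi t}<0.29$. For $0.1\le t\le t_0$, we use that $H_t(\pi)=\prod_{m\ge1}(1-q^{2m})(1-q^{2m-1})^2$ increases with $t$. By Lemma \ref{lem:err}(b),
\[
|v|\le H_{t_0}(\pi)+\sqrt{10\pi}\,\frac{0.232}9\le0.125+0.145<0.29.
\]

\section{Proof of Lemma \ref{lem:large}}\label{app:large}
Here $q\le\frac12$.

(a) Write $M=A+B$ and $v=A-B$, where $A$ and $B$ collect the even and the odd frequencies. Then $A\ge1$ and $B\ge2q$. Comparing each odd frequency with the even one that precedes it in absolute value, we get $B\le2qA$, which is equivalent to $\psi_*\ge u$. If $n=2$, then $v=1-2q+q^4$. If $n\ge3$, the alternating sum $v$ is at least $1-2q+2q^4-2q^9\ge1-2q+q^4$.

(b) Let $T_k$ be the Chebyshev polynomials. We have $K_t(y)=P(\cos y)$, where
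\[
P(z)=\sum_{k=-n+1}^nq^{k^2}T_{|k|}(z)=1+2qz+\omega q^4(2z^2-1)+r(z),\qquad\omega\in\{1,2\},
\]
and $r$ collects the terms with $|k|\ge3$. On $[-1,1]$, we have $|T_k|\le1$, $|T_k'|\le k^2$ and $|T_k''|\le k^2(k^2-1)/3$. Hence $|r|\le0.005$, $|r'|\le0.08q$ and $|r''|\le0.39q^2$. With $h:=4\omega q^2\le2$ and $\zeta:=qz\in[-\frac12,\frac12]$, we get
\[
P\le1.13+2\zeta,\qquad P'\ge q(1.92+h\zeta)\ge q(1.92-8q^3)>0,\qquad P''\le q^2(h+0.39).
\]
Since $1+\cos y=2(1-\sigma(y))$, the bound on $P'$ proves the second inequality. It also shows that $P\ge v>0$. Therefore
\[
q^{-2}(P'^2-PP'')\ge(1.92+h\zeta)^2-(1.13+2\zeta)(h+0.39)\ge0.98+1.84\,h\zeta+(h\zeta)^2-0.78\,\zeta.
\]
The last expression is at least $0.98-0.92^2>0$ if $\zeta\le0$, and at least $0.59$ if $\zeta\ge0$. Thus $P$ is log-concave on $[-1,1]$. Since $\cos y=1-2\sigma(y)$, we conclude that $P(\cos y)\ge P(1)^{1-\sigma(y)}P(-1)^{\sigma(y)}$, which is the first inequality.

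\end{document}
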